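\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{expl}[thm]{Example}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}

\begin{document}
\title[Sharp perturbation resilience]{Sharp perturbation resilience of inertial proximal forward-backward algorithms, with or without minimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The sum of a smooth and a non-smooth convex function is often minimized by FISTA, or by a related inertial method, with steps that are computed inexactly. Reem and De Pierro showed that FISTA withstands additive errors which obey a condition depending on the iterates, even when no minimizer exists. We determine, up to absolute constants, the worst-case error of the last iterate for every sequence of error magnitudes, and for a class of momentum rules ranging from the plain forward-backward method to FISTA. The upper bound holds against every comparison point, so the function may be unbounded below. This gives a necessary and sufficient condition on the error tolerances $\epsilon_k$ for the function values to converge to the infimum. For FISTA the condition is $\sum_{k\le N}k\epsilon_k=o(N)$. It remains sufficient under backtracking, also when the backtracking test is applied to the inexact point. An example in the plane confirms a conjecture of Reem and De Pierro.
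\end{abstract}
\maketitle

\section{Introduction}
\subsection{Background}
Regularized inverse problems, sparse recovery and many learning tasks lead to the problem of finding
\[
\inf\{F(x):x\in H\},\qquad F=f+g,
\]
where $H$ is a real Hilbert space, $f$ and $g$ are convex, and $f$ is smooth. An inertial proximal method takes a forward-backward step $p_k$ from an extrapolated point $y_k$, and parameters $t_k\ge1$ set the amount of extrapolation. The choice $t_k\equiv1$ is the plain forward-backward method. The choice $t_k\approx k/2$, which goes back to Nesterov \cite{N}, is the method FISTA of Beck and Teboulle \cite{BT}. Intermediate choices were proposed in \cite{AD,CD}. In practice one obtains only $x_k=p_k+e_k$, where $e_k$ is a computational error or, in superiorization \cite{CDH}, a deliberate perturbation.

Reem and De Pierro \cite[Theorem 3.6]{RDP} analyzed FISTA in this model. They require $t_k^2\|e_k\|$, multiplied by a factor which grows with the iterates and with a local Lipschitz constant of $F$, to be at most a given number $\xi_k$. They conclude that
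\begin{equation}\label{eq:RDP}
F(x_N)-F(x)\le O\Big(N^{-2}\Big(1+\sum_{k\le N}\xi_k\Big)\Big).
\end{equation}
For a constant step size the point $x$ is arbitrary, so $\inf F$ may be unattained or equal to $-\infty$. Under backtracking $x$ must be a minimizer. They left open how to perform the backtracking test when $p_k$ is unknown \cite[Remark 2.2]{RDP}, and they conjectured that errors of order $k^{-\omega}$, $0<\omega<1$, can destroy convergence \cite[Remark 3.10]{RDP}.

More is known when a minimizer exists. Put $S_N=\sum_{k<N}t_k\|e_k\|$. The sequence $(p_k)$ can be read as a run with errors in the gradient. The analysis of Schmidt, Le Roux and Bach \cite{SLB}, extended to other parameters by Aujol and Dossal \cite{AD} and recently by Salzo \cite{Sal}, then gives
\begin{equation}\label{eq:known}
F(p_N)-\min F=O\big((1+S_N)^2/t_N^2\big).
\end{equation}
This bound deteriorates when $t_k$ grows slowly. The larger denominator $Nt_N$ appears for averaged iterates in \cite{AD,SLB}, and for the last iterate of the exact method in \cite{AC}. Perturbations obeying weighted summability conditions are treated in \cite{ACCR}.

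The minimizer plays an essential role in the proof of \eqref{eq:known}. Each error is multiplied there by a distance to the comparison point $x$, and this distance is controlled through the inequality $F(p_k)\ge F(x)$. Problems without minimizers have been studied for exact methods \cite{BBW,G,Sak}, for discretization errors when $\inf F>-\infty$ \cite{CT}, and for errors of $\varepsilon$-subdifferential type \cite{VSBV}. These settings do not include arbitrary additive errors.

\subsection{Contribution}
We introduce an explicit quantity $\E_N$, which depends only on the parameters and on the norms of the errors. We prove that
\begin{equation}\label{eq:intro}
F(p_N)-F(x)\le CL\Big(\frac{\|x_0-x\|^2}{Nt_N}+\E_N\Big)\qquad\text{for every }x\in\dom F,
\end{equation}
where $1/L$ is the step size and $C$ is an absolute constant. Nothing is assumed about the errors or about $\inf F$, and $g$ may take the value $\infty$. We also prove a matching lower bound for every $N$ and every sequence of error magnitudes. The main consequences are the following.
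\begin{enumerate}[(1)]
\item Error tolerances guarantee $F(p_N)\to\inf F$ on all problems if and only if $\E_N\to0$. Rates of convergence are characterized in the same way.
\item For FISTA, \eqref{eq:known} holds against every comparison point, with explicit constants, and it is optimal for each sequence of tolerances. For this method and a minimizer $x$, the order of the upper bound is that of \cite{SLB}.
\item For $t_k\asymp k^d$ and errors of order $k^{-\omega}$, the bound \eqref{eq:intro} is smaller than \eqref{eq:known} by the factor $N^{1-d}$. The threshold for convergence is exactly $\omega>(1+d)/2$.
\item Backtracking needs no minimizer, and its test may be applied to $x_k$. The conjecture of \cite{RDP} on slowly decaying errors is true, even for $\omega=1$.
\end{enumerate}

We use the one-step inequality of \cite{BT}, in the form for general parameters found in \cite{CD}, and a mechanical energy as in \cite{AC,BBW}. Comparing a run with its own earlier iterates is an idea familiar from Shamir and Zhang \cite{SZ}. The new ingredient is Lemma \ref{lem:main}, in which a proximal point of an iterate replaces the minimizer and a sum with harmonic weights compensates for the replacement.

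\subsection{Paper layout}
Section \ref{sec:setting} describes the schemes and defines $\E_N$. The upper bound is proved in Section \ref{sec:upper} and the lower bounds in Section \ref{sec:lower}. Section \ref{sec:sup} concerns superiorization. Three elementary lemmas are proved in the appendix (Section \ref{sec:app}).

\section{Basic assumptions and the perturbed inertial schemes}\label{sec:setting}
\subsection{Basic assumptions}
The function $f:H\to\R$ is convex and differentiable, and $f'$ is Lipschitz with constant $L(f')$. The function $g:H\to(-\infty,\infty]$ is proper, convex and lower semicontinuous. For $L>0$ and $y\in H$, we write $p_L(y)$ for the unique minimizer of
\[
Q_L(x,y)=f(y)+\langle f'(y),x-y\rangle+\tfrac L2\|x-y\|^2+g(x)
\]
over $x$. The parameters satisfy, for all $k\ge1$,
\begin{equation}\label{eq:t}
1\le t_k\le t_{k+1}\le\frac{k+1}{k}\,t_k,\qquad \delta_k:=t_k^2-t_{k+1}^2+t_{k+1}\ge0 .
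\end{equation}
In particular, $t_{k+1}\le t_k+1$ and $\delta_k\le t_{k+1}\le 2t_k$.

\begin{remark}
FISTA is the case $\delta_k\equiv0$. There $t_k\ge(k+1)/2$, and the ratio $r=t_{k+1}/t_k$ satisfies $r-1/r=1/t_k\le\frac{k+1}k-\frac k{k+1}$, so \eqref{eq:t} holds. It also holds for constant sequences, and for $t_k=((k+a-1)/a)^d$ with $a\ge2$ and $0\le d\le1$.
\end{remark}

\subsection{The schemes}
Given $x_0,y_1\in H$ and arbitrary errors $e_k\in H$, let
\begin{equation}\label{eq:scheme}
p_k=p_{L_k}(y_k),\quad x_k=p_k+e_k,\quad y_{k+1}=x_k+\frac{t_k-1}{t_{k+1}}(x_k-x_{k-1}),\quad k\ge1 .
\end{equation}
The start is called \emph{standard} if $t_1=1$ and $y_1=x_0$.

In the \emph{constant step size rule}, $L_k=L>0$ with $L\ge L(f')$. In the \emph{backtracking rule}, $L_0>0$ and $\eta>1$ are given, and $L_k$ is the first of $L_{k-1},\eta L_{k-1},\eta^2L_{k-1},\dots$ for which
\begin{equation}\label{eq:test}
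f(v)\le f(y_k)+\langle f'(y_k),v-y_k\rangle+\tfrac{L_k}2\|v-y_k\|^2 .
\end{equation}
The \emph{exact test}, used in \cite{RDP}, takes $v=p_{L_k}(y_k)$. The \emph{computed test} takes for $v$ the available approximation of this point, which becomes $x_k$ when it is accepted.

Inequality \eqref{eq:test} holds for every $v$ once $L_k\ge L(f')$. Hence under each rule there are $m_0\ge1$ and $L>0$ such that $L_k=L$ for all $k>m_0$. For a constant step size we take $m_0=1$. We put $\ell=1+L(f')/L$.

\subsection{The measure of the error terms}
Fix $N\ge1$ and group the indices $1\le k<N$ by their distance from $N$:
\[
I_0=\{k:N-k\le t_N\},\qquad I_i=\{k:2^{i-1}t_N<N-k\le2^it_N\}\quad(i\ge1).
\]
For a nonnegative sequence $\epsilon=(\epsilon_k)$ define
\begin{equation}\label{eq:E}
\sigma_i=\sum_{k\in I_i}t_k\epsilon_k,\qquad
\E_N(\epsilon)=\frac1{t_N^2}\sum_{i\ge0}2^{-i}\sigma_i^2,\qquad
S_N(\epsilon)=\sum_{k<N}t_k\epsilon_k .
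\end{equation}
For a run of \eqref{eq:scheme}, the symbols $\E_N$ and $S_N$ refer to $\epsilon_k=\|e_k\|$.

\begin{lem}\label{lem:E}
\begin{enumerate}[(a)]
\item $\sqrt{\E_N(\epsilon)}$ is monotone and subadditive in $\epsilon$.
\item $\sum_{i\ge0}2^{-i}(\sigma_0+\dots+\sigma_i)^2\le12\,t_N^2\E_N$.
\item $\E_N\le S_N^2/t_N^2$ and $\E_N\le\sum_{k<N}t_k\epsilon_k^2$. If $\epsilon_k=0$ for $k>N/2$, then $\E_N\le2S_N^2/(Nt_N)$.
\item $\epsilon_N^2\le4\E_{N+1}$. If $t_1=1$, then $S_N^2\le4Nt_N\E_N$.
\end{enumerate}
\end{lem}

In particular, $\E_N\asymp S_N^2/N^2$ for FISTA with $t_1=1$.

\section{The convergence theorem}\label{sec:upper}
Dividing $f$ and $g$ by $L$, we assume that $L=1$ in all lemmas and proofs of this section. The letter $C$ denotes absolute constants which may change from line to line. Put $p_0=x_0$, $e_0=0$, $F_k=F(p_k)$, and
\[
u_k=(t_k-1)(p_k-p_{k-1}),\qquad z_k=p_k+u_k,\qquad W_k=F_k+\frac{\|u_k\|^2}{2t_k^2}.
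\]
For $c\in\dom F$ and $1\le m\le n$ let
\begin{gather*}
\Phi_k(c)=2t_k^2(F_k-F(c))+\|z_k-c\|^2,\\
\Theta_{m,n}=t_m^2+\sum_{k=m+1}^nt_k=t_n^2+\sum_{k=m}^{n-1}\delta_k .
\end{gather*}
Substitution in \eqref{eq:scheme} gives, for $k\ge2$,
\begin{equation}\label{eq:w}
\begin{gathered}
t_ky_k-(t_k-1)p_{k-1}=z_{k-1}+w_k,\\
w_k:=(t_k+t_{k-1}-1)e_{k-1}-(t_{k-1}-1)e_{k-2}.
\end{gathered}
\end{equation}
Since $t_{k+1}-1\le t_k$, we have
\begin{equation}\label{eq:wsum}
\sum_{k=m+1}^N\|w_k\|\le3\sum_{k=\max\{1,m-1\}}^{N-1}t_k\|e_k\| .
\end{equation}
Set $s_k=\|w_k\|+2\ell t_k\|e_k\|$ under the computed test, and $s_k=\|w_k\|$ otherwise.

\begin{lem}\label{lem:clock}
For $1\le m\le j\le n$,
\begin{gather}
\max\{t_n^2,\tfrac12(n-m)t_n\}\le\Theta_{m,n}\le t_n^2+(n-m)t_n,\label{eq:c1}\\
\Theta_{m,j}/t_j^2\le3\,\Theta_{m,n}/t_n^2,\qquad\Theta_{m,n+1}\le3\,\Theta_{m,n}.\label{eq:c2}
\end{gather}
\end{lem}

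\begin{lem}\label{lem:step}
For $k>m_0$ and $c\in\dom F$,
\begin{multline}\label{eq:step}
\Phi_k(c)+2\delta_{k-1}(F_{k-1}-F(c))\\
\le\Phi_{k-1}(c)+2s_k\max\{\|z_{k-1}-c\|,\|z_k-c\|\}+s_k^2 .
\end{multline}
For a constant step size we also have, for all $k\ge1$,
\begin{equation}\label{eq:BT}
2(F_k-F(c))+\|p_k-c\|^2\le\|y_k-c\|^2 .
\end{equation}
\end{lem}

The next lemma bounds the iterates when $c$ is not a minimizer but $F$ has a small slope at $c$.

\begin{lem}\label{lem:apriori}
Let $m_0\le m\le n$, $c\in\dom F$ and $\rho,\lambda,\Sigma\ge0$ satisfy
\[
\Phi_m(c)\le\rho^2,\qquad\sum_{k=m+1}^ns_k\le\Sigma,\qquad F\ge F(c)-\lambda\|\cdot-c\| .
\]
Assume that $\|p_m-c\|\le\rho$ or that $t_m=1$. Put $M=\rho+3\Sigma+2\lambda\Theta_{m,n}$. Then for $m\le k\le n$,
\[
\|z_k-c\|\le M,\qquad\|p_k-c\|\le M,\qquad2t_k^2(F_k-F(c))\le M^2 .
\]
\end{lem}

\begin{proof}
Let $\mu$ be the largest of $\|p_m-c\|$ and $\|z_k-c\|$, $m\le k\le n$. Since $p_k=(1-1/t_k)p_{k-1}+z_k/t_k$, we have $\|p_k-c\|\le\mu$, and hence $F_k-F(c)\ge-\lambda\mu$, for these $k$. Summing \eqref{eq:step} gives
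\begin{equation}\label{eq:summed}
\Phi_k(c)+2\sum_{j=m}^{k-1}\delta_j(F_j-F(c))\le\rho^2+2\Sigma\mu+\Sigma^2 .
\end{equation}
So both $\|z_k-c\|^2$ and $2t_k^2(F_k-F(c))$ are at most
\[
B:=\rho^2+\Sigma^2+2(\Sigma+\lambda\Theta_{m,n})\mu .
\]
The same is true of $\|p_m-c\|^2$, because it is at most $\rho^2$ or else $p_m=z_m$. Thus $\mu^2\le B$, which implies $\mu\le M$. It follows that $B\le(\rho+\Sigma)M+2(\Sigma+\lambda\Theta_{m,n})M=M^2$.
\end{proof}

\begin{lem}\label{lem:main}
There is an absolute constant $A>3$ with the following property. Let $m_0\le m<n$ and suppose that $\Theta:=\Theta_{m,n}\ge4At_m^2$. Put $\Sigma=\sum_{k=m+1}^ns_k$ and
\begin{gather*}
P_m(x)=\|x-p_m\|^2+2t_m^2(W_m-F(x)),\\
V=\inf_{x\in\dom F}\Big\{F(x)+\frac A\Theta P_m(x)\Big\}.
\end{gather*}
Then $V\le W_m$, and:
\begin{enumerate}[(a)]
\item some $j\in(m,n]$ satisfies $\Theta_{m,j}\ge\Theta/A$ and $W_j\le V+C\Sigma^2/\Theta$;
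\item $W_n\le V+C\Sigma^2\Theta/t_n^4$.
\end{enumerate}
\end{lem}

\begin{proof}
Write $\kappa=A/\Theta$ and $\Theta_k=\Theta_{m,k}$. The value of $A$ is fixed in Step 3.

\medskip\noindent{\bf Step 1: the comparison point.}
Up to an additive constant, $F+\kappa P_m$ equals $(1-2\kappa t_m^2)F+\kappa\|\cdot-p_m\|^2$, and $2\kappa t_m^2\le1/2$. Hence it has a minimizer $c$. Comparison with $x=p_m$ shows that $F(c)\le F_m$ and $V\le W_m$. Therefore
\[
R^2:=P_m(c)=\|c-p_m\|^2+\|u_m\|^2+2t_m^2(F_m-F(c))
\]
is a sum of nonnegative terms. It follows that $\|p_m-c\|\le R$ and $\Phi_m(c)\le2R^2$. Also $V=F(c)+\kappa R^2$.

By optimality, $2\kappa(p_m-c)/(1-2\kappa t_m^2)$ is a subgradient of $F$ at $c$, and its norm is at most $4\kappa R$. So Lemma \ref{lem:apriori} applies on each interval $[m,k]$, $k\le n$, with $\rho=2R$, $\lambda=4\kappa R$ and the bound
\[
M_k=2R+3\Sigma+8\kappa R\,\Theta_k .
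\]
Let $q$ be the first index with $\Theta_q\ge1/\kappa$. Since $\Theta_m\le1/(4\kappa)$, we have $q>m$. By \eqref{eq:c2}, $\Theta_q\le3/\kappa$, so $q<n$. Thus
\begin{equation}\label{eq:M}
M_q\le26R+3\Sigma,\qquad M_n=(8A+2)R+3\Sigma .
\end{equation}
The first of these bounds does not involve $A$.

\medskip\noindent{\bf Step 2: two energy inequalities.}
For $m<k\le n$ put $b_k=4s_kM_n+s_k^2$, so that $\sum b_k\le5\Sigma M_n$. The last two terms of \eqref{eq:step} add up to at most $b_k$, whether the comparison point is $c$ or $p_{k-1}$. The choice $p_{k-1}$ gives
\[
2t_k^2(F_k-F_{k-1})+\|z_k-p_{k-1}\|^2\le\|u_{k-1}\|^2+b_k .
\]
Since $u_k=(1-1/t_k)(z_k-p_{k-1})$, we have $\|z_k-p_{k-1}\|^2\ge(1+2/t_k)\|u_k\|^2$. Together with $t_{k-1}\le t_k$ this yields
\begin{equation}\label{eq:D}
D_k:=2t_k^2(W_{k-1}-W_k)+b_k\ge2\|u_k\|^2/t_k\ge0 .
\end{equation}
Next let $\gamma_k=W_k-F(c)$ and $h_k=\|z_k-c\|^2-\|u_k\|^2$, so that $\Phi_k(c)=2t_k^2\gamma_k+h_k$. Because $t_{k-1}^2-\delta_{k-1}=t_k^2-t_k$, inequality \eqref{eq:step} at $c$ gives
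\[
2t_k^2\gamma_k+h_k\le2(t_k^2-t_k)\gamma_{k-1}+h_{k-1}+\delta_{k-1}\frac{\|u_{k-1}\|^2}{t_{k-1}^2}+b_k .
\]
As $\delta_{k-1}\le2t_{k-1}$, we obtain
\begin{equation}\label{eq:h}
2t_k\gamma_{k-1}\le h_{k-1}-h_k+D_k+2\|u_{k-1}\|^2/t_{k-1}.
\end{equation}

\medskip\noindent{\bf Step 3: summation.}
We claim that some $j\in[q,n]$ satisfies
\begin{equation}\label{eq:claim}
\gamma_j\le\tfrac12\kappa R^2+C\Sigma^2/\Theta .
\end{equation}
We may assume that $\gamma:=\min_{q\le k\le n}\gamma_k\ge0$. Multiply \eqref{eq:h} by $a_k=1/\Theta_k-1/\Theta$ and sum over $q<k\le n$. We have $a_n=0$, and
\[
0\le a_k-a_{k+1}=\frac{t_{k+1}}{\Theta_k\Theta_{k+1}}\le\frac1{t_k\Theta_k},\qquad-h_k\le\|u_k\|^2\le\frac{t_kD_k}2 .
\]
Summation by parts therefore gives
\[
\sum_{k=q+1}^na_k(h_{k-1}-h_k)\le\frac{M_q^2}{\Theta_q}+\frac12\sum_{k=q+1}^n\frac{D_k}{\Theta_k}.
\]
The last term of \eqref{eq:h} is at most $8M_q^2$ for $k=q+1$, and at most $D_{k-1}$ for larger $k$. Hence
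\begin{equation}\label{eq:weighted}
2\gamma\sum_{k=q+1}^nt_ka_k\le\frac{9M_q^2}{\Theta_q}+3\sum_{k=q+1}^n\frac{D_k}{\Theta_k}.
\end{equation}
Since $\gamma_n\ge0$, Lemma \ref{lem:apriori} gives $2t_q^2(W_q-W_n)\le2t_q^2\gamma_q\le5M_q^2$. By \eqref{eq:c2} and \eqref{eq:D},
\[
\sum_{k=q+1}^n\frac{D_k}{\Theta_k}\le\frac{3t_q^2}{\Theta_q}\sum_{k=q+1}^n\frac{D_k}{t_k^2}\le\frac3{\Theta_q}\big(5M_q^2+5\Sigma M_n\big).
\]
In view of \eqref{eq:M} and Young's inequality, the right-hand side of \eqref{eq:weighted} is at most
\[
\kappa(54M_q^2+45\Sigma M_n)\le\kappa(C_0R^2+C_A\Sigma^2),
\]
where $C_0$ is a numerical constant independent of $A$, and $C_A$ depends only on $A$. For the left-hand side, \eqref{eq:c2} gives
\[
\sum_{k=q+1}^nt_ka_k\ge\frac13\sum_{k=q+1}^n\frac{t_k}{\Theta_{k-1}}-1\ge\frac13\ln\frac{\Theta}{\Theta_q}-1\ge\frac13\ln\frac A3-1 .
\]
Fix $A$ so that the last expression equals $C_0$. Then \eqref{eq:claim} follows.

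\medskip\noindent{\bf Step 4: conclusion.}
Inequality \eqref{eq:claim} says that $W_j\le V-\frac12\kappa R^2+C\Sigma^2/\Theta$. Since $\Theta_j\ge\Theta_q\ge\Theta/A$, this proves (a). By \eqref{eq:D}, $W_n\le W_j+5\Sigma M_n/(2t_q^2)$, and by \eqref{eq:c2}, $t_q^2\ge t_n^2/(3A)$. Since $\Theta\ge t_n^2$, we get
\[
W_n\le V-\frac{AR^2}{2\Theta}+C\,\frac{\Sigma(R+\Sigma)}{t_n^2}.
\]
Maximizing the right-hand side over $R$ proves (b).
\end{proof}

\begin{thm}\label{thm:main}
There is an absolute constant $C$ such that the following hold in the setting of Section \ref{sec:setting}, for arbitrary errors and every $x\in\dom F$.
\begin{enumerate}[(i)]
\item With a constant step size and the standard start, for all $N\ge1$,
\[
F(p_N)-F(x)\le CL\Big(\frac{\|x_0-x\|^2}{Nt_N}+\E_N\Big).
\]
\item If in addition the parameters are those of FISTA, then
\[
F(p_N)-F(x)\le\frac{L}{2t_N^2}\big(\|x_0-x\|+18S_N\big)^2 .
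\]
\item With any start and either step size rule, let $m=m_0$ and
\[
P=\max\Big\{0,\ \|x-p_m\|^2+\|u_m\|^2+\frac{2t_m^2}L\big(F(p_m)-F(x)\big)\Big\}.
\]
Then for all $N\ge C\max\{m,t_m\}$,
\[
F(p_N)-F(x)\le CL\Big(\frac P{Nt_N}+\E_N\Big).
\]
Under the computed test, $\E_N$ is replaced here by $\ell^2(\E_N+\|e_N\|^2)$.
\end{enumerate}
In all cases, $\E_N\to0$ implies $F(p_N)\to\inf_HF\in[-\infty,\infty)$.
\end{thm}

\begin{proof}
\noindent{\bf Step 1: a chain of indices.}
We begin with (iii). Let $N\ge\max\{2m,16At_m\}$, so that $\Theta_{m,N}\ge Nt_N/4\ge4At_m^2$ by \eqref{eq:c1}. Put $K=64A$ and $m_1=m$. We construct indices $m_1<m_2<\cdots$ and write $r_\nu=N-m_\nu$.

As long as $r_\nu>Kt_N$, let $n=\lfloor(m_\nu+N)/2\rfloor$. Then $n\ge N/2$, so $t_n\ge t_N/2$, and $n-m_\nu\ge r_\nu/4$. Hence
\[
\Theta_{m_\nu,n}\ge r_\nu t_N/16\ge4At_N^2 .
\]
Let $m_{\nu+1}$ be the index given by Lemma \ref{lem:main}(a) on $[m_\nu,n]$. We have
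\[
(m_{\nu+1}-m_\nu)t_N\ge\Theta_{m_\nu,m_{\nu+1}}-t_{m_\nu}^2\ge\frac{3\Theta_{m_\nu,n}}{4A}\ge\frac{r_\nu t_N}K,
\]
and therefore
\begin{equation}\label{eq:geom}
r_\nu/2\le r_{\nu+1}\le(1-1/K)r_\nu .
\end{equation}
The construction stops at some $\nu=J$ with $r_J\le Kt_N$, and then $\Theta_{m_J,N}\le(K+1)t_N^2$. Lemma \ref{lem:main}(b) applies on $[m_J,N]$. For $J=1$ its hypothesis was checked above. For $J>1$ it follows from \eqref{eq:c1} and $r_J>Kt_N/2$.

In the first of these applications of Lemma \ref{lem:main} we have $\Theta\ge Nt_N/32$, so $V\le F(x)+32AP/(Nt_N)$. In each later one we use $V\le W_{m_\nu}$. Adding the estimates gives
\begin{equation}\label{eq:chain}
F_N\le W_N\le F(x)+\frac{32AP}{Nt_N}+C\sum_{\nu=1}^J\frac{\big(\sum_{k=m_\nu+1}^Ns_k\big)^2}{t_N\max\{r_\nu,t_N\}} .
\end{equation}

\medskip\noindent{\bf Step 2: the error sum.}
Given $\nu$, let $i\ge1$ be the least integer with $2^it_N\ge2\max\{r_\nu,t_N\}$. Then $r_\nu+1\le2^it_N<4\max\{r_\nu,t_N\}$. If $s_k=\|w_k\|$, then \eqref{eq:wsum} shows that the $\nu$-th term of the sum in \eqref{eq:chain} is at most
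\[
36\cdot2^{-i}(\sigma_0+\dots+\sigma_i)^2/t_N^2 .
\]
By \eqref{eq:geom}, the number of $\nu$ which lead to the same $i$ is bounded by an absolute constant. So Lemma \ref{lem:E}(b) bounds the whole sum by $C\E_N$. Under the computed test,
\[
\sum_{k=m_\nu+1}^Ns_k\le5\ell(\sigma_0+\dots+\sigma_i)+2\ell t_N\|e_N\|,
\]
and the same argument gives $C\ell^2(\E_N+\|e_N\|^2)$. This proves (iii).

If $\E_N\to0$, then $e_N\to0$ by Lemma \ref{lem:E}(d). Hence $\limsup F_N\le F(x)$ for every $x\in\dom F$, which is the last assertion of the theorem.

\medskip\noindent{\bf Step 3: proof of (i).}
Now $m=1$ and $u_1=0$. By \eqref{eq:BT},
\begin{equation}\label{eq:first}
P_1(c)=\Phi_1(c)\le\|x_0-c\|^2\qquad\text{for all }c\in\dom F .
\end{equation}
So (i) follows from Steps 1 and 2 when $N\ge16A$.

Let $N<16A$. By \eqref{eq:w}, $y_k-p_{k-1}=(u_{k-1}+w_k)/t_k$, and $\|u_{k-1}\|\le(t_k-1)\|p_{k-1}-p_{k-2}\|$. Inequality \eqref{eq:BT} at $p_{k-1}$ and convexity of the square give
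\[
2(F_k-F_{k-1})+\|p_k-p_{k-1}\|^2\le\|p_{k-1}-p_{k-2}\|^2+\|w_k\|^2,\qquad k\ge2 .
\]
For $k=2$ the first term on the right may be omitted, as $u_1=0$. Summing, and using \eqref{eq:wsum} and \eqref{eq:first}, we obtain $2(F_N-F(x))\le\|x_0-x\|^2+9S_N^2$. Since $Nt_N\le(16A)^2$, Lemma \ref{lem:E}(d) completes the proof of (i).

\medskip\noindent{\bf Step 4: proof of (ii).}
Here $\delta_k\equiv0$ and $\Theta_{1,N}=t_N^2$. Put $\Sigma=3S_N$, let $c$ minimize the coercive convex function $2t_N^2F+(\|\cdot-x_0\|+6\Sigma)^2$, and put $R=\|c-x_0\|$. By optimality, $F$ has a subgradient at $c$ of norm at most $\lambda=(R+6\Sigma)/t_N^2$. By \eqref{eq:first}, Lemma \ref{lem:apriori} applies on $[1,N]$ with $\rho=R$ and $M=3R+15\Sigma$. Then \eqref{eq:summed} gives
\[
2t_N^2(F_N-F(c))\le R^2+6R\Sigma+31\Sigma^2\le(R+6\Sigma)^2 .
\]
By the choice of $c$, it follows that $2t_N^2F_N\le2t_N^2F(x)+(\|x-x_0\|+6\Sigma)^2$.
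\end{proof}

\begin{cor}\label{cor:rates}
Let $t_k\asymp k^d$ with $0\le d\le1$, and let $\|e_k\|=O(k^{-\omega})$. With any start and either step size rule, for every $x\in\dom F$,
\[
F(p_N)-F(x)\le
\begin{cases}
O(N^{-1-d}),&\omega>1+d,\\
O(N^{-1-d}\ln^2N),&\omega=1+d,\\
O(N^{1+d-2\omega}),&\omega<1+d .
\end{cases}
\]
In particular, $F(p_N)\to\inf F$ if $\omega>(1+d)/2$.
\end{cor}

\begin{proof}
Splitting the errors at $N/2$ and using Lemma \ref{lem:E}(a),(c), we get
\[
\E_N\le\frac{4S_N^2}{Nt_N}+2\sum_{N/2<k<N}t_k\|e_k\|^2 .
\]
The last sum and $\|e_N\|^2$ are $O(N^{1+d-2\omega})$, and $S_N=O(\sum_{k<N}k^{d-\omega})$. Now apply Theorem \ref{thm:main}(iii).
\end{proof}

\begin{remark}\label{rem:compare}
We compare Theorem \ref{thm:main} with \cite[Theorem 3.6]{RDP}. Our bounds concern $p_N$ because $x_N$ need not belong to $\dom F$. The hypotheses of \cite{RDP} provide numbers $\Lambda_k\ge0$ with
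\[
F(x_k)\le F(p_k)+\Lambda_k\|e_k\|,\qquad k^2(1+\Lambda_k)\|e_k\|=O(\xi_k).
\]
Under them, part (iii) gives $F(x_N)-F(x)\le O((1+S_N^2+\xi_N)/N^2)$. Assume the convergence hypothesis of \cite{RDP}, namely $\sum_{k\le N}\xi_k=o(N^2)$. Summation by parts gives $S_N=o(N)$, and so
\[
S_N^2\le2\sum_{k<N}t_k\|e_k\|S_{k+1}=O(1)+o\Big(\sum_{k<N}\xi_k\Big).
\]
Thus the convergence statement of \cite{RDP} and the order in \eqref{eq:RDP} are recovered. Theorem \ref{thm:main} needs less. The size of the iterates does not enter, and a Lipschitz constant is used only once, in passing from $p_N$ to $x_N$. The exponent $\omega-1$ of \cite[Corollary 3.8]{RDP} becomes $2\omega-2$ for $1<\omega<2$, and the rate $N^{-2}$ holds for $\omega>2$ instead of $\omega>3$. Previously this followed from \eqref{eq:known} only for a minimizer $x$.
\end{remark}

\begin{remark}
The point $x$ may depend on $N$. For example, suppose that $F(a+sv)\le F(a)-\theta s$ for all $s\ge0$, where $a\in\dom F$, $\|v\|=1$ and $\theta>0$. Take $x=a+(\theta t_N^2/L)v$ in part (ii). If $e_k\to0$, however slowly, then $S_N=o(t_N^2)$, and hence $\limsup F(p_N)/t_N^2\le-\theta^2/(2L)$.
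\end{remark}

\section{Sharpness}\label{sec:lower}
In this section the step size is constant, the start is standard, and $(t_k)$ is any sequence satisfying \eqref{eq:t} with $t_1=1$. We write $a_+=\max\{a,0\}$. One-dimensional piecewise linear functions are known worst cases for exact methods \cite{THG}. We use one such function for each group $I_i$.

\begin{thm}\label{thm:lower}
Let $N\ge1$, $L>0$, $R\ge0$ and $\epsilon_k\ge0$ be given. There are a polyhedral convex function $g\ge0$ on a Euclidean space with $g(0)=0$, a point $x_0$ with $\|x_0\|=R$, and errors with $\|e_k\|=\epsilon_k$ for $k<N$, such that the run with $f=0$ satisfies
\[
F(p_N)-\min F\ge\frac L{32}\Big(\frac{R^2}{Nt_N}+\E_N(\epsilon)\Big).
\]
\end{thm}

\begin{proof}
We may take $L=1$. Consider first $g(x)=\lambda(x-b)_+$ on $\R$, with $\lambda,b\ge0$. Then $p_k=y_k-G_k$, where $0\le G_k\le\lambda$, and $G_k=0$ if $y_k\le b$. With $\zeta_0=x_0$ and $\zeta_k=t_kx_k-(t_k-1)x_{k-1}$, the scheme becomes
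\begin{equation}\label{eq:zeta}
\zeta_k=\zeta_{k-1}+t_k(e_k-G_k),\qquad x_k=(1-1/t_k)x_{k-1}+\zeta_k/t_k .
\end{equation}

Fix a nonempty group $I_i$ and write $\sigma=\sigma_i$. Let $x_0=0$, $e_k=\epsilon_k$ for $k\in I_i$, and $e_k=0$ otherwise. Denote the run with $g=0$ by hats. In that run $\hat x_k$ is nondecreasing, $\hat y_k\le\hat x_k$, $\hat\zeta_{N-1}=\sigma$, and
\[
\hat y_N=\hat x_{N-1}+(\sigma-\hat x_{N-1})/t_N .
\]

If $\hat x_{N-1}\le\sigma/2$, take $b=\hat x_{N-1}$ and $\lambda=\sigma/(4t_N)$. The two runs agree up to step $N-1$, and $p_N\ge\hat y_N-\lambda\ge b+\sigma/(4t_N)$. Thus $g(p_N)\ge\sigma^2/(16t_N^2)$.

If $\hat x_{N-1}>\sigma/2$, take $b=0$ and $\lambda=\sigma/(4B)$, where $B=2^{i+1}t_N^2$. We have $G_k=0$ for $k<\min I_i$, and $\sum_{k=\min I_i}^Nt_k\le B$. By \eqref{eq:zeta}, $\hat\zeta_k-\zeta_k\le\sigma/4$ for $k\le N$, and hence $p_N=x_N\ge\hat x_N-\sigma/4\ge\sigma/4$. Thus $g(p_N)\ge\sigma^2/(16B)$.

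In both cases $g(p_N)\ge2^{-i}\sigma_i^2/(32t_N^2)$. For one further problem take $x_0=R$, $b=0$, $\lambda=R/(2Nt_N)$ and no errors. Then \eqref{eq:zeta} gives $p_N\ge R/2$, so $g(p_N)\ge R^2/(4Nt_N)$.

Place these finitely many problems on orthogonal axes and add the functions. The scheme acts on each coordinate separately, and each $k<N$ lies in exactly one group. The assertion follows.
\end{proof}

So Theorem \ref{thm:main}(i) gives the worst case up to an absolute factor. By Lemma \ref{lem:E}(d), the three orders in Corollary \ref{cor:rates} are exact worst-case orders. The problem in Theorem \ref{thm:lower} depends on $N$, and a standard gliding hump argument removes this dependence.

\begin{cor}\label{cor:iff}
Let $\epsilon_k\ge0$, and consider all runs, in all Hilbert spaces, whose errors satisfy $\|e_k\|\le\epsilon_k$.
\begin{enumerate}[(a)]
\item Every such run satisfies $F(p_N)\to\inf F$ if and only if $\E_N(\epsilon)\to0$. For FISTA this means $\sum_{k\le N}k\epsilon_k=o(N)$.
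\item Let $\inf_NNt_N\varrho_N>0$. Every such run on a problem with a minimizer satisfies $F(p_N)-\min F=O(\varrho_N)$ if and only if $\E_N(\epsilon)=O(\varrho_N)$.
\end{enumerate}
\end{cor}

\begin{proof}
Sufficiency follows from Theorem \ref{thm:main}. If the condition fails, there is an infinite set $\mathcal N$ along which $\E_N(\epsilon)$ is bounded away from $0$ in case (a), and $\E_N(\epsilon)/\varrho_N\to\infty$ in case (b). In both cases $Nt_N\E_N(\epsilon)\to\infty$ along $\mathcal N$.

By Lemma \ref{lem:E}(c), a finitely supported sequence has $\E_N=O(1/(Nt_N))$. By Lemma \ref{lem:E}(a), we can therefore choose $1=N_0<N_1<\cdots$, with $N_j\in\mathcal N$ for $j\ge1$, such that the restriction $\epsilon^j$ of $\epsilon$ to $[N_{j-1},N_j)$ satisfies $\E_{N_j}(\epsilon^j)\ge\E_{N_j}(\epsilon)/4$.

Let $g_j$ be the function given by Theorem \ref{thm:lower} for $N_j$, $\epsilon^j$ and $R=0$. On the Hilbert direct sum of the corresponding spaces, $g=\sum_jg_j$ is convex, lower semicontinuous and nonnegative, and $g(0)=0$. At the steps $N_{j-1}\le k<N_j$ apply the errors of the $j$-th problem. The scheme acts on each summand separately, so
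\[
F(p_{N_j})-\min F\ge L\,\E_{N_j}(\epsilon)/128\qquad\text{for all }j\ge1 .\qedhere
\]
\end{proof}

\begin{remark}
One cannot replace $\E_N$ by the quantity $S_N^2/(Nt_N)$ which governs averaged iterates. Let $t_k\equiv1$, let $\epsilon_k=1/j$ for $2^j-j^2\le k<2^j$ and $j\ge7$, and let $\epsilon_k=0$ otherwise. Then $\epsilon_k\to0$ and $S_N^2/N\to0$. However, the Cauchy--Schwarz inequality gives $\E_{2^j}\ge1/4$, so the last iterate can fail to be minimizing.
\end{remark}

The next example proves the conjecture of \cite[Remark 3.10]{RDP} on slowly decaying errors, with a Lipschitz function in the plane.

\begin{expl}
Consider FISTA with $L=1$, $f=0$ and $g(x)=x_+$ on $\R$. The proximal map $T$ is nonexpansive, with $T(y)=y$ for $y\le0$ and $T(y)=(y-1)_+$ for $y\ge0$. We prescribe the iterates and define $e_k=x_k-T(y_k)$. Let $x_k=0$ for $k\le3$. For $n=4,8,16,\dots$ put $h=n-3$ and
\[
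x_{n+j}=j^3/h^2-j\quad(0\le j\le h),\qquad x_{2n-2}=x_{2n-1}=1 .
\]
Consecutive iterates differ by at most $2$, and $(t_{k-1}-1)/t_k=1-O(1/k)$. Hence $y_k=\bar y_k+O(1/k)$, where $\bar y_k=2x_{k-1}-x_{k-2}$. For $n\ge8$ we have:
\begin{itemize}
\item $\bar y_n=1$ and $x_n=0=T(1)$;
\item $\bar y_k=x_k+O(1/h)$ and $x_k=T(x_k)$ for $n<k\le2n-3$;
\item $\bar y_k=2+O(1/h)$ and $x_k=1=T(2)$ for $k=2n-2,\,2n-1$.
\end{itemize}
Therefore $|e_k|\le C/k$ for all $k$. Now regard $g$ as a function on $\R^2$ which ignores the second coordinate. Given $\omega\in(0,1]$, choose the second coordinates of the errors so that $\|e_k\|=Ck^{-\omega}$. The function $F$ has minimizers, but $F(x_k)$ takes each of the values $0$ and $1$ infinitely often.
\end{expl}

\section{Superiorization}\label{sec:sup}
\subsection{Background}
Superiorization perturbs an algorithm on purpose, in order to reduce a secondary cost while still solving the original problem \cite{CDH}. It usually relies on resilience to all summable perturbations. Reem and De Pierro \cite[Section 4]{RDP} proposed applying the methodology to FISTA, with convergence understood in function values. Their condition depends on the iterates, so it does not by itself admit every summable sequence.

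\subsection{Admissible perturbations}
Theorem \ref{thm:main} supplies the usual form of resilience for all the schemes of Section \ref{sec:setting} and all problems.

\begin{cor}
If $e_k=e_k'+e_k''$ with $\sum_k\|e_k'\|<\infty$ and $\sum_kt_k\|e_k''\|^2<\infty$, then $F(p_N)\to\inf F$.
\end{cor}

\begin{proof}
By Lemma \ref{lem:E}(a),(c), for every $m$,
\[
\limsup_{N\to\infty}\sqrt{\E_N}\le\sum_{k\ge m}\|e_k'\|+\Big(\sum_{k\ge m}t_k\|e_k''\|^2\Big)^{1/2}.
\]
Letting $m\to\infty$ shows that $\E_N\to0$.
\end{proof}

\subsection{Concluding remarks}
Corollary \ref{cor:iff} describes exactly which perturbation sizes can be fixed in advance, without knowledge of the problem. Two limitations remain. First, the constant that our proof gives in parts (i) and (iii) of Theorem \ref{thm:main} is extremely large, so only part (ii) is numerically meaningful. Second, the proof uses the regularity condition $t_{k+1}\le(1+1/k)t_k$, and we have not treated parameters which violate it.

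\section{Appendix}\label{sec:app}
\begin{proof}[Proof of Lemma \ref{lem:E}]
Part (a) follows from Minkowski's inequality. For (b), the sequence $2^{-i/2}(\sigma_0+\dots+\sigma_i)$ is the convolution of $(2^{-i/2}\sigma_i)$ with $(2^{-i/2})$. The latter has sum $(1-2^{-1/2})^{-1}<\sqrt{12}$, so Young's convolution inequality applies.

For (c), use $\sum_i\sigma_i^2\le S_N^2$ and the Cauchy--Schwarz bound $\sigma_i^2\le2^it_N^2\sum_{k\in I_i}t_k\epsilon_k^2$. If $\epsilon$ vanishes beyond $N/2$, then $\sigma_i\ne0$ forces $2^{-i}\le2t_N/N$.

For (d), the index $N$ belongs to the group $I_0$ formed for $N+1$, and $t_{N+1}\le2t_N$. If $t_1=1$, then $t_N\le N$, so the sum of $2^i$ over the nonempty groups is at most $4N/t_N$. The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:clock}]
By \eqref{eq:t}, $kt_n/n\le t_k\le t_n$ for $k\le n$. Together with $\delta_k\ge0$ this gives \eqref{eq:c1}. The quotient $(j-m)/t_j=(1-m/j)(j/t_j)$ is nondecreasing in $j\ge m$. Hence, by \eqref{eq:c1},
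\[
\frac{\Theta_{m,j}}{t_j^2}\le1+\frac{n-m}{t_n}\le\frac{3\Theta_{m,n}}{t_n^2}.
\]
Finally, $\Theta_{m,n+1}-\Theta_{m,n}=t_{n+1}\le2t_n^2\le2\Theta_{m,n}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:step}]
Put
\[
\psi(v)=2\big(f(v)-f(y_k)-\langle f'(y_k),v-y_k\rangle\big)-\|v-y_k\|^2 .
\]
The function $Q_1(\cdot,y_k)$ is $1$-strongly convex with minimizer $p_k$, and $f$ is convex. So for $x\in\dom F$,
\begin{equation}\label{eq:psi}
2F_k-\psi(p_k)+\|p_k-x\|^2\le2Q_1(x,y_k)\le2F(x)+\|y_k-x\|^2 .
\end{equation}
Take $x=(1-1/t_k)p_{k-1}+c/t_k$, use the convexity of $F$ and \eqref{eq:w}, and multiply by $t_k^2$. This gives
\[
\Phi_k(c)\le2(t_k^2-t_k)(F_{k-1}-F(c))+\|z_{k-1}+w_k-c\|^2+t_k^2\psi(p_k),
\]
where $t_k^2-t_k=t_{k-1}^2-\delta_{k-1}$. For a constant step size and under the exact test, $\psi(p_k)\le0$. Then \eqref{eq:step} follows by expanding the square, and \eqref{eq:BT} follows from \eqref{eq:psi}.

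Under the computed test, $\psi(x_k)\le0$. Also $\|\psi'(v)\|\le2\ell\|v-y_k\|$ for all $v$. Let $\alpha=\ell t_k\|e_k\|$, and let $\mu$ be the maximum appearing in \eqref{eq:step}. Integrating along $[x_k,p_k]$ and using $t_k(p_k-y_k)=z_k-z_{k-1}-w_k$, we find
\[
t_k^2\psi(p_k)\le\alpha\big(2t_k\|p_k-y_k\|+\alpha\big)\le\alpha\big(4\mu+2\|w_k\|+\alpha\big).
\]
Adding $2\|w_k\|\mu+\|w_k\|^2$ to this gives at most $2s_k\mu+s_k^2$, because $s_k=\|w_k\|+2\alpha$.
\end{proof}

\end{document}
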